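\documentclass[11pt]{article}

\usepackage{amssymb, amsmath, amsthm}

\newcommand{\Exp}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Prob}{\mathrm{Pr}}
\newcommand{\org}{\mathrm{org}}
\newcommand{\est}{\varphi^{\mathrm{A2}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Short Proof of Sample Bounds \\
for Estimating the Shapley-Shubik Power Index \\
in Weighted Majority Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ushioda, Tanaka and Matsui proved three bounds on the number of samples
needed by their Monte Carlo algorithm for the Shapley-Shubik power index.
We give a short proof of their theorem with the same constants.
Besides Hoeffding's inequality, it uses only that each sample is a
nonincreasing probability vector with the correct mean.
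We then deduce from the same two properties that, for a fixed accuracy in
total variation distance, a number of samples logarithmic in the number of
players suffices. \\
keywords: weighted voting, power index, Monte Carlo algorithm,
total variation distance
\end{abstract}

\section{Introduction}

The influence of a member of a voting body need not be proportional to the
number of votes that the member holds.
Shapley and Shubik~\cite{SS} measured it by the probability of casting the
deciding vote when the members support a proposal one by one in random order.
This probability, the Shapley-Shubik power index (S-S index), is a special
case of the Shapley value~\cite{Shapley}.

For weighted majority games, exact computation of the index is \#P-complete,
as shown by Deng and Papadimitriou~\cite{DP}.
Estimation by sampling goes back to Mann and Shapley~\cite{MS}, and
Bachrach et al.~\cite{Bachrach} bounded the number of samples by means of
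Hoeffding's inequality.
Other methods are surveyed in~\cite{MM}.

Ushioda, Tanaka and Matsui~\cite{UTM} introduced a sampling method,
Algorithm~A2, which shares the credit for each sample among several players.
Their main theorem~\cite[Theorem~5]{UTM} controls the error for one player,
the maximum error, and the total variation distance.
Most of its proof concerns the third bound.
It classifies permutations by two indices, expands the estimator in
auxiliary indicator variables, and rearranges the resulting sums to bound the
error by that of a multinomial vector.
It then determines which cells of this vector are empty and applies the
Bretagnolle-Huber-Carol inequality~\cite{VW}.
We know of no other proof.

Our proof dispenses with this reduction.
The coordinates of a sample are ordered, and two ordered random variables with
the same mean are equal.
The overestimated players therefore form a union of classes of equal power,
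and it remains to apply Hoeffding's inequality to each such union.

The algorithm, the swapping map behind it, and the short derivation of the
first two bounds are due to~\cite{UTM}.
That the estimator is unbiased and preserves ties is stated without proof
in~\cite[Theorem~4]{UTM}; both facts are proved below.
A union bound over subsets is the classical way to prove the
Bretagnolle-Huber-Carol inequality (see~\cite{VW,Canonne} and the appendix
of~\cite{UTM}).
Our contribution is to obtain the ties from order and mean alone, and to use
them to apply this union bound directly to the estimator.

Section~\ref{notation} fixes the notation.
Section~\ref{algorithm} describes Algorithm~A2 and computes its mean.
Section~\ref{ourproof} proves the theorem of~\cite{UTM}, and then adds a
bound that is logarithmic in the number $n$ of players.
The bounds are listed in Table~\ref{summary}, where $d_i$ is the estimation
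error for the player with the $i$-th largest weight and $|N^*|$ is the number
of different values of the S-S index.

\begin{table}[htb]
\caption{Samples sufficient for error below $\varepsilon$
with probability at least $1-\delta$.}\label{summary}
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|l|l|}
\hline
Error & Number of samples & Due to & Proved here in \\
\hline
$|d_i|$ & $\ln(2/\delta)/(2\varepsilon^2 i^2)$
 & \cite{UTM} & Theorem~\ref{main}~(1) \\
$\max_i |d_i|$ & $(\ln(2/\delta)+\ln 1.129)/(2\varepsilon^2)$
 & \cite{UTM} & Corollary~\ref{cor}~(1) \\
$\frac12\sum_i |d_i|$ & $(|N^*|\ln 2+\ln(1/\delta))/(2\varepsilon^2)$
 & \cite{UTM} & Theorem~\ref{main}~(3) \\
$\frac12\sum_i |d_i|$ & $3\ln(n/\delta)/(4\varepsilon^2)$
 & this paper & Theorem~\ref{logbound} \\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Notations and Definitions}\label{notation}

A {\em weighted majority game} $[q;w_1,\ldots,w_n]$ on the player set
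$N=\{1,\ldots,n\}$ consists of positive integer weights $w_i$ and an integer
quota $q$ with $0<q\leq \sum_{i\in N}w_i$.
Write $\Pi_N$ for the set of the $n!$ permutations
$\pi=(\pi(1),\ldots,\pi(n))$ of the players.
Each $\pi$ has exactly one position $p$ such that
\begin{equation}\label{pivot}
 \sum_{k<p} w_{\pi(k)} \;<\; q \;\leq\; \sum_{k\leq p} w_{\pi(k)},
 \tag{$*$}
\end{equation}
and the player $\pi(p)$ is its {\em pivot}.
Let $\Pi_i$ consist of the permutations with pivot $i$.
The {\em S-S index} is the vector $\varphi$ with entries
$\varphi_i=|\Pi_i|/n!$.
As in~\cite{UTM}, we number the players by weight.

\begin{assumption}\label{sorted}
$w_1\geq w_2\geq\cdots\geq w_n$.
\end{assumption}

\section{Algorithm A2 and its Mean}\label{algorithm}

For $i\geq 2$ and $\pi\in\Pi_i$, let $f_i(\pi)$ be the result of exchanging
players $i$ and $i-1$ in $\pi$.

\begin{lemma}[\cite{UTM}]\label{swap}
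The map $f_i$ sends $\Pi_i$ injectively into $\Pi_{i-1}$.
\end{lemma}

\begin{proof}
Let $\pi\in\Pi_i$ and $\pi(p)=i$, and recall that $w_{i-1}\geq w_i$.
If $i-1$ precedes $i$, the exchange preserves the right sum in~\eqref{pivot}
and does not increase the left one.
Otherwise it preserves the left sum and does not decrease the right one.
So the pivot is still at position $p$, which now holds $i-1$.
Repeating the exchange recovers $\pi$, so $f_i$ is injective.
\end{proof}

Draw an arc $\pi\to f_i(\pi)$ for all $i\geq 2$ and $\pi\in\Pi_i$.
By Lemma~\ref{swap}, each arc lowers the pivot by one and no two arcs have
the same head.
Hence $\Pi_N$ splits into disjoint maximal paths, or {\em chains},
\[
 \pi_\ell\to\pi_{\ell-1}\to\cdots\to\pi_1
 \qquad (\pi_j\in\Pi_j,\ \ell\geq 1).
\]
For each member $\pi$ of such a chain, put $\org(\pi)=\ell$ and
\[
 x(\pi)=(\underbrace{1/\ell,\ldots,1/\ell}_{\ell},0,\ldots,0)\in\mathbb{R}^n .
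\]
In the terminology of~\cite{UTM}, $\pi_\ell$ is the {\em originator} of $\pi$
and $\org(\pi)$ is its pivot.
Their algorithm reads as follows.

\begin{description}
\item[\underline{Algorithm A2}]
\item[Step 1:] Draw $\pi^{(1)},\ldots,\pi^{(M)}$ independently and uniformly
 from $\Pi_N$.
\item[Step 2:] Return $\est=\frac1M\sum_{m=1}^M x(\pi^{(m)})$.
\end{description}

For example, the game $[3;2,1,1]$ has the chain
$(1,\underline{3},2)\to(1,\underline{2},3)\to(2,\underline{1},3)$,
with pivots underlined, and three chains with one member each.
A sample is $(\frac13,\frac13,\frac13)$ or $(1,0,0)$ with equal probability,
and its mean is $\varphi=(\frac23,\frac16,\frac16)$.

The output $\est$ is the average of $M$ independent copies of $X=x(\pi)$,
where $\pi$ is uniform on $\Pi_N$.
The next lemma contains all that we use about $X$.

\begin{lemma}\label{properties}
The random vector $X$ satisfies
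\begin{description}
\item[\rm (P1)] $X_1\geq\cdots\geq X_n\geq 0$ and $X_1+\cdots+X_n=1$,
\item[\rm (P2)] $\Exp[X]=\varphi$.
\end{description}
\end{lemma}

\begin{proof}
Property (P1) holds by definition.
The sum of $x_i$ over a chain with $\ell$ members is $1$ if $i\leq\ell$ and
$0$ otherwise, which is the number of its members with pivot $i$.
Adding over all chains gives $\sum_{\pi\in\Pi_N} x_i(\pi)=|\Pi_i|$,
and this is (P2).
\end{proof}

\section{Our Proof}\label{ourproof}

Put $d=\est-\varphi$ and
$N^*=\{i<n\mid\varphi_i>\varphi_{i+1}\}\cup\{n\}$.
By (P1) and (P2), the vector $\varphi$ is nonincreasing, so its entries take
exactly $|N^*|$ different values.

\begin{theorem}[{\cite[Theorem~5]{UTM}}]\label{main}
Let $\varepsilon>0$ and $0<\delta<1$.
\begin{description}
\item[\rm (1)] If $i\in N$ and
 $\displaystyle M\geq\frac{\ln(2/\delta)}{2\varepsilon^2i^2}$, then
 $\Prob[\,|d_i|<\varepsilon\,]\geq 1-\delta$.
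\item[\rm (2)] If $\displaystyle M\geq\frac{\ln(2/\delta)}{2\varepsilon^2}$,
 then $\displaystyle \Prob[\,\forall i\in N,\ |d_i|<\varepsilon\,]
 \geq 1-2\sum_{i=1}^n(\delta/2)^{i^2}$.
\item[\rm (3)] If
 $\displaystyle M\geq\frac{|N^*|\ln 2+\ln(1/\delta)}{2\varepsilon^2}$, then
 $\displaystyle \Prob\Bigl[\frac12\sum_{i\in N}|d_i|<\varepsilon\Bigr]
 \geq 1-\delta$.
\end{description}
\end{theorem}

\begin{proof}
(1), (2)
Property (P1) gives $0\leq X_i\leq 1/i$.
By (P2) and Hoeffding's inequality (Theorem~\ref{hoeffding} in the Appendix),
\[
 \Prob[\,|d_i|\geq\varepsilon\,]\leq 2\exp(-2M\varepsilon^2i^2).
\]
In case (1), this is at most $\delta$.
In case (2), it is at most $2(\delta/2)^{i^2}$, and we sum over $i$.

\smallskip\noindent
(3)
Group the players into $|N^*|$ classes by the value of $\varphi_i$.
If $i<j$ lie in one class, then $X_i-X_j$ is nonnegative and has mean zero, so
it vanishes with probability one.
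Thus $d$ is constant on each class, and $\{i\mid d_i>0\}$ is a union of
classes.
The sum of $d_i$ over this set equals $\frac12\sum_{i\in N}|d_i|$, because
$\sum_{i\in N} d_i=0$.
For any fixed $S\subseteq N$, we have $0\leq\sum_{i\in S}X_i\leq 1$.
Letting $S$ range over the $2^{|N^*|}$ unions of classes, we obtain from
Hoeffding's inequality
\[
 \Prob\Bigl[\frac12\sum_{i\in N}|d_i|\geq\varepsilon\Bigr]
 \leq\sum_S\Prob\Bigl[\sum_{i\in S}d_i\geq\varepsilon\Bigr]
 \leq 2^{|N^*|}\exp(-2M\varepsilon^2)\leq\delta. \qedhere
\]
\end{proof}

We also recover the two corollaries drawn in~\cite{UTM}.

\begin{corollary}[{\cite[Corollaries~6 and~7]{UTM}}]\label{cor}
Let $\varepsilon>0$ and $0<\delta<1$.
\begin{description}
\item[\rm (1)] If $M\geq(\ln(2/\delta)+\ln 1.129)/(2\varepsilon^2)$, then
 $\Prob[\,\forall i\in N,\ |d_i|<\varepsilon\,]\geq 1-\delta$.
\item[\rm (2)] In Theorem~\ref{main}~(3), one may replace $|N^*|$ by the
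 number $n''$ of different weights.
\end{description}
\end{corollary}

\begin{proof}
(1) Apply Theorem~\ref{main}~(2) with $\delta_0=\delta/1.129$.
The failure probability is at most
$\delta_0\sum_{i\geq1}2^{1-i^2}
\leq\delta_0(1+2^{-3}+2^{-8}+2^{-14})<\delta$.

\noindent
(2) Players of equal weight have equal index by symmetry, so $|N^*|\leq n''$.
\end{proof}

This completes the proof of the sample bounds for Algorithm~A2
in~\cite{UTM}.
The total variation bound above is linear in $n$ when all the indices differ.
As a by-product, (P1) and (P2) also give a logarithmic one.
We follow the standard scheme of bounding the expected error through variances
and then applying McDiarmid's inequality (see, e.g.,~\cite{Waggoner,Canonne}).
The gain comes from $X_i\leq 1/i$.

\begin{theorem}\label{logbound}
Let $\varepsilon>0$ and $0<\delta<1$.
If $\displaystyle M\geq\frac{3\ln(n/\delta)}{4\varepsilon^2}$, then
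\[
 \Prob\Bigl[\frac12\sum_{i\in N}|d_i|<\varepsilon\Bigr]\geq1-\delta.
\]
\end{theorem}

\begin{proof}
Put $T=\frac12\sum_{i\in N}|d_i|$.
Since $X_i^2\leq X_i/i$, we have
\[
 (\Exp|d_i|)^2\leq\Exp[d_i^2]=\frac{\Var[X_i]}{M}
 \leq\frac{\varphi_i(1/i-\varphi_i)}{M}.
\]
The Cauchy-Schwarz inequality and $\sum_i\varphi_i=1$ give
\[
 \Exp[T]\leq\frac{1}{2\sqrt M}\sum_{i=1}^n\sqrt{\varphi_i(1/i-\varphi_i)}
 \leq\frac{1}{2\sqrt M}\Bigl(\sum_{i=1}^n\frac1i-1\Bigr)^{1/2}
 \leq\sqrt{\frac{\ln n}{4M}}.
\]
Let $t=\sqrt{\ln(1/\delta)/(2M)}$.
By the Cauchy-Schwarz inequality again,
\[
 \Exp[T]+t\leq\sqrt{\frac14+\frac12}\,\sqrt{\frac{\ln n+\ln(1/\delta)}{M}}
 \leq\varepsilon.
\]
Each sample is a probability vector, so replacing one sample changes $T$ by at
most $1/M$.
McDiarmid's inequality (Theorem~\ref{mcdiarmid} in the Appendix) now yields
$\Prob[T\geq\varepsilon]\leq\exp(-2Mt^2)=\delta$.
\end{proof}

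This threshold is smaller than that of Theorem~\ref{main}~(3) exactly when
$4^{|N^*|}>n^3/\delta$.
The United States instance in~\cite{UTM} has $n=51$ and $n''=19$.
For $\delta=0.05$, Corollary~\ref{cor}~(2) asks for about
$8.1/\varepsilon^2$ samples there, and Theorem~\ref{logbound} for about
$5.2/\varepsilon^2$.

\section{Conclusion}

We proved the theorem of Ushioda, Tanaka and Matsui with its original
constants and without a reduction to the multinomial distribution.
The game enters only through (P1) and (P2).
Theorems~\ref{main} and~\ref{logbound} therefore hold, with the same proofs,
for the average of independent copies of any random nonincreasing probability
vector with mean $\varphi$.

\section*{APPENDIX (Concentration Inequalities)}

We quote two classical results.
Theorem~\ref{main} and Corollary~\ref{cor} use only the first.

\begin{theorem}[Hoeffding~\cite{Hoeffding}]\label{hoeffding}
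Let $\bar Z$ be the average of $M$ independent copies of a random variable $Z$
with values in $[0,c]$, where $c>0$.
For every $\varepsilon>0$, each of
$\Prob[\bar Z-\Exp[Z]\geq\varepsilon]$ and
$\Prob[\bar Z-\Exp[Z]\leq-\varepsilon]$
is at most $\exp(-2M\varepsilon^2/c^2)$.
\end{theorem}

\begin{theorem}[McDiarmid~\cite{McDiarmid}]\label{mcdiarmid}
Let $T$ be a real function of $M$ independent random variables, and suppose
that changing any one argument changes $T$ by at most $c>0$.
For every $t>0$,
\[
 \Prob[\,T\geq\Exp[T]+t\,]\leq\exp\bigl(-2t^2/(Mc^2)\bigr).
\]
\end{theorem}

\end{document}
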